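\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{A}
\newcommand{\bope}{\mbox{B-OPE}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\reg}{\mathrm{regret}}

\title{A Short Consistency Proof for Balanced Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced off-policy evaluation (\bope), due to Sondhi, Arbour and Dimmery,
estimates the value of a contextual bandit policy by using the odds of a
classifier as importance weights. Their main theorem says that the estimate is
consistent when the regret of the classifier vanishes. We give a short,
elementary proof that covers every strictly proper loss and both discrete and
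continuous actions. It uses no Bregman divergence and computes no bias or
variance for the estimated weights. The statement needs a correction: as printed
it is false, because its proof takes for granted two facts that do not follow
from its assumptions. We assume weakened forms of these facts and drop the
original variance condition. For discrete actions and a fixed sequence of
classifiers, the resulting conditions are necessary as well as sufficient.
\end{abstract}

A contextual bandit policy chooses an action after seeing a state. Trying out a
new policy can be costly, so its value is often estimated first from data logged
under an old one. Importance sampling does this with the ratio of the two policy
densities, which is seldom known. The \bope method of \citet{sondhi2020} trains
a classifier to tell the policies apart and takes its odds $\hat\rho$ in place
of the true ratio $\rho$.

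The main theorem of that paper, its Proposition~4, asserts that \bope is
consistent. The proof bounds the bias and the variance, each once for discrete
and once for continuous actions, in terms of a Bregman divergence
$B(\rho,\hat\rho)$. It then converts $B$ into regret by an identity of
\citet{menon2016}. All four bounds use $\hat\rho-\rho\le B(\rho,\hat\rho)$, which
fails for small errors because $B$ is of second order.

In this note we work with the error in the \emph{class probability}. This error
is bounded, and strict properness alone makes it vanish. The odds enter only in
the last step, through one algebraic identity.

We cannot prove the theorem exactly as printed, because it has counterexamples.
The original proof treats the target density at the proposed action as equal to
one, and it asserts that the average weight tends to one. Neither follows from
the assumptions, and the failure of either can destroy consistency. Our
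contributions are as follows.
\begin{enumerate}
\item We prove the theorem from these two facts, with no variance condition, no
smoothness of the loss and no rate for the regret.
\item The same proof finds the limit when the first fact fails, and derives the
second from a tail bound on the weights.
\item We show that for discrete actions and a fixed sequence of classifiers, our
result covers every case in which \bope is consistent for all bounded rewards.
\end{enumerate}

Sections~\ref{sec:background} and~\ref{sec:method} describe the problem and the
estimator. Section~\ref{sec:theory} proves consistency, and
Section~\ref{sec:related} credits earlier work. Section~\ref{sec:counter} shows
that the corrections are needed; the consistency proof does not depend on it.

\section{Background and Problem Description}\label{sec:background}

The action space is either countable (the discrete case) or $\mathbb{R}$ (the
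continuous case). Write $\pi_0(a,s)$ and $\pi_1(a,s)$ for the logging and target
densities of the action $a$ given the state $s$, and let $\rho=\pi_1/\pi_0$. We
observe $n$ independent copies of $(s,a,r,a')$. Here $a$ is drawn from $\pi_0$,
$r$ is its reward, and the proposed action $a'$ is independent of $(a,r)$ given
$s$. Sample averages are written $\Pn$.

Our assumptions are numbered as in \citet{sondhi2020}.
\begin{assumption}
$\pi_1=0$ wherever $\pi_0=0$.
\end{assumption}
\begin{assumption}
$0\le\rho\le\alpha_1<\infty$.
\end{assumption}
\begin{assumption}
$0\le r\le\alpha_2<\infty$.
\end{assumption}
\begin{assumption}
The mean reward $\mu(a,s)=\E[r\mid a,s]$ is the same whichever policy chose $a$.
\end{assumption}
The original A2 requires $\rho>0$. Allowing zero admits deterministic targets in
the discrete case.

The quantity to be estimated is the value of the proposed actions,
\[
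V=\E[\mu(a',s)].
\]
This is $\E_{\pi_1}[r]$ when $a'$ is drawn from $\pi_1$. We allow any law for
$a'$ given $s$, since the original calculation for continuous actions pairs a
smooth density $\pi_1$ with a deterministic $a'$. Put
\[
\kappa=\pi_1(a',s),\qquad m=\E[\kappa],
\]
and suppose that $m>0$, as is automatic when $a'$ is drawn from $\pi_1$. A
deterministic target with discrete actions has $\kappa=m=1$.

\section{Balanced Importance Sampling}\label{sec:method}

Label state-action pairs from $\pi_0$ by $0$ and those from $\pi_1$ by $1$, in
equal proportions. The conditional probability of label $1$ is $p=\rho/(1+\rho)$.
Given a classifier $\hat p=\hat p_n$ with values in $[0,1)$, \bope sets
\[
\hat\rho=\frac{\hat p}{1-\hat p},\qquad
\hat V=\frac{\Pn[J\hat\rho\, r]}{\Pn[J\hat\rho]},
\]
with $0/0=0$. Functions written without arguments are evaluated at the logged
pair $(a,s)$. The rejection term is $J=\ind\{a=a'\}$ in the discrete case. In the
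continuous case it is $J=h^{-1}K((a'-a)/h)$, where $K$ is a probability density
with $R(K)=\int K^2<\infty$.

Let $\ell_j(q)$ be the loss for predicting probability $q\in[0,1)$ when the label
is $j$, with any link function absorbed. These values are finite, except possibly
$\ell_1(0)=+\infty$, and $0\cdot\infty=0$. Define
\[
L(x,q)=x\ell_1(q)+(1-x)\ell_0(q),\qquad D(x,q)=L(x,q)-L(x,x).
\]
\begin{assumption}
The loss is strictly proper: $D(x,q)>0$ whenever $q\ne x$.
\end{assumption}
The regret is the excess risk under the equal mixture of the two policies:
\begin{equation}\label{eq:regret}
\reg(\hat p)=\tfrac12\E_{\pi_0}[(1+\rho)D(p,\hat p)]
\ge\tfrac12\E_{\pi_0}[D(p,\hat p)].
\end{equation}
Here $\E_{\pi_0}$ holds the classifier fixed, while $\E$ and $\Pr$ also average
over its training. Our proof follows a single quantity,
\[
e=|\hat p-p|\in[0,1].
\]

\begin{proposition}\label{prop:prob}
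Under A1, A2 and A5, if $\reg(\hat p)\to0$ in probability, then $\E[e]\to0$.
\end{proposition}
The reason is that $D(x,q)$ increases as $q$ moves away from $x$. The appendix
gives the details.

\section{Theoretical Properties}\label{sec:theory}

Three steps lead from Proposition~\ref{prop:prob} to consistency:
\begin{enumerate}
\item The error $e$ stays small when it is multiplied by $J$.
\item With the true weights, the numerator and denominator of $\hat V$ converge.
\item Replacing the true weights by the estimated ones changes neither limit.
\end{enumerate}
The remaining assumptions concern the classifier and the kernel.

\begin{assumption}
$\reg(\hat p)\to0$ in probability.
\end{assumption}
\begin{assumption}
The classifier is trained independently of the evaluation sample.
\end{assumption}
\begin{assumption}
In the continuous case: (i) $\pi_0,\pi_1,\rho,\hat\rho$ have second derivatives
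in $a$ bounded in absolute value by a constant $M$ that does not depend on $s$ or
$n$, and $\mu$ is continuous in $a$; (ii) $h\to0$ and $nh\to\infty$.
\end{assumption}
A5 and A6 are weaker than the originals. A7 is the sample splitting by which
\citet{sondhi2020} propose to meet their independence assumption. A8 allows their
bandwidth $h\asymp n^{-1/5}$ and spells out three things that their expansions
use tacitly: uniformity in $n$, continuity of $\mu$, and $nh\to\infty$.
Section~\ref{sec:counter} explains why these readings are needed.

\begin{proposition}\label{prop:reject}
Assume A1--A8. In the discrete case $\E[Je]\le\E[e]$. In the continuous case
$\E[Je]\le\sqrt{\Lambda\,\E[e]}$, where $\Lambda$ depends only on $M$.
\end{proposition}

\begin{proposition}\label{prop:oracle}
Under A1--A4 and A8, $\Pn[J\rho\, r]\to\E[\kappa\mu(a',s)]$ and
$\Pn[J\rho]\to m$ in probability.
\end{proposition}

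Both are proved in the appendix. The first holds because a nonnegative Lipschitz
function with a small integral is small everywhere, so the bandwidth plays no
part. The second is a law of large numbers and does not involve the classifier.
We can now prove the main result.

\begin{proposition}[Consistency]\label{prop:main}
Assume A1--A8 and either one of the following:
\begin{itemize}
\item[(a)] $\Pn[J\hat\rho]\to m$ in probability;
\item[(b)] $\lim_{c\to\infty}\limsup_{n\to\infty}
\E[J\hat\rho\,\ind\{\hat\rho>c\}]=0$.
\end{itemize}
Then $\hat V\to\E[\kappa\mu(a',s)]/m$ in probability. In particular, if
$\kappa=1$, or more generally if $\kappa$ is almost surely constant, then
$\hat V\to V$ in probability.
\end{proposition}

\begin{proof}
Propositions~\ref{prop:prob} and~\ref{prop:reject} give $\E[Je]\to0$, so
$\Pn[Je]\to0$ in probability by A7 and Markov's inequality. Odds and
probabilities are related by
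\begin{equation}\label{eq:odds}
|\hat\rho-\rho|=(1+\rho)(1+\hat\rho)\,e.
\end{equation}
Hence, for every $c\ge\alpha_1$,
\begin{align}
|\hat\rho-\rho|&\le(\hat\rho-\rho)+2(1+\alpha_1)^2e,\label{eq:a}\\
|\hat\rho-\rho|&\le\hat\rho\,\ind\{\hat\rho>c\}+(1+c)^2e.\label{eq:b}
\end{align}
Indeed, \eqref{eq:a} is trivial unless $\hat\rho<\rho\le\alpha_1$, and
\eqref{eq:b} is trivial unless $\hat\rho\le c$. In those cases apply
\eqref{eq:odds}.

Under (a), multiply \eqref{eq:a} by $J$, take sample averages and use
$\Pn[J\rho]\to m$. Under (b), multiply \eqref{eq:b} by $J$, take expectations,
and let $n\to\infty$ and then $c\to\infty$. Either way,
$\Pn[J|\hat\rho-\rho|]\to0$ in probability. Since $r$ is bounded, the numerator
and denominator of $\hat V$ have the limits given in
Proposition~\ref{prop:oracle}, and $m>0$.
\end{proof}

\paragraph{Relation to the printed statement.}
The proof of Proposition~2 in \citet{sondhi2020} opens by asserting that the
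average weight tends to one. It later identifies $\E[\kappa\mu(a',s)]$ with the
policy value, which amounts to $\kappa=1$. These are the hypotheses of
case~(a) with $\kappa=1$. Once they are granted, the theorem holds without its
extra condition that the Bregman divergence have bounded variance.

Case (b) derives the limit of the average weight from a tail bound. It applies
whenever $\E[J\hat\rho^2]$ is bounded, because
$\hat\rho\,\ind\{\hat\rho>c\}\le\hat\rho^2/c$. Controlling this second moment is
the purpose of the original variance condition, which is used there as a bound
on $\E[JB^2]$. Such a bound does imply (b) for losses with
$\hat\rho\le C(1+B)$. Examples are least-squares importance fitting, where
$B=\frac12(\hat\rho-\rho)^2$, and KL importance estimation, where
$B=\rho\log(\rho/\hat\rho)-\rho+\hat\rho\ge(\sqrt{\hat\rho}-\sqrt\rho)^2$. For
logistic, exponential and squared loss it does not suffice
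(Section~\ref{sec:discrete}).

\paragraph{Arbitrary targets and action spaces.}
The factor $\kappa$ appears because $J$ and $\rho$ each account for the target
policy. Suppose that we set $J\equiv1$. Then $\E[Je]=\E[e]$, and the law of large
numbers gives $\Pn[\rho r]\to\E_{\pi_1}[r]$ and $\Pn[\rho]\to1$. The proof above,
with $m$ replaced by $1$, shows that $\hat V\to\E_{\pi_1}[r]$ in any action
space, with no need for A8 or a condition on $\kappa$. If the weights are also
clipped at some $c\ge\alpha_1$, then A1--A7 alone suffice, because
$|\min(\hat\rho,c)-\rho|\le(1+c)^2e$.

\section{Related Work}\label{sec:related}

Three lines of work bear on this note: weighting by classifiers, proper losses,
and classical convergence arguments.

The closest is that of \citet{sondhi2020}, to whom the estimator and the link
between its error and classifier regret are due. \citet{arbour2021} and
\citet{lee2022} keep the division into bias and variance. They state bounds in
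terms of the square root of the regret and the curvature of a Bregman generator.
Their consistency statements concern the population mean
$\E_{\pi_0}[\hat\rho r]$, which has no rejection term or random denominator. The
second example in Section~\ref{sec:discrete} shows that even this mean is not
controlled by regret without some restriction on large weights. Our argument
needs no curvature and treats the sample estimator itself.

Proposition~\ref{prop:prob} is known in substance. \citet{steinwart2007} develops
a general theory for comparing excess risks. \citet{mey2019} deduce convergence
of class probabilities from monotonicity of the conditional risk and Markov's
inequality, which is the route we take. \citet{bao2025} give quantitative bounds
for strictly proper losses. The monotonicity is known as order sensitivity
\citep{nau1985,fissler2019}, and we include its short proof.
\citet{zellinger2024} designs losses that give more weight to errors at large
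density ratios.

Finally, inequality~\eqref{eq:a} is the device behind the lemma of
\citet{scheffe1947}, and \eqref{eq:b} is the usual truncation for uniform
integrability. Proposition~\ref{prop:reject} combines a Landau-type derivative
bound with a standard comparison between the supremum and the integral of a
Lipschitz function. Proposition~\ref{prop:oracle} is a qualitative form of the
kernel argument of \citet{kallus2018}. What we add is the reduction of the \bope
theorem to these facts, and the conditions under which it is true.

\section{Counterexamples}\label{sec:counter}

The divergence in the printed theorem is that of \citet[Proposition~3]{menon2016}.
In our notation it is the integrand in \eqref{eq:regret},
$B(\rho,\hat\rho)=(1+\rho)D(p,\hat p)$. The three numbered examples below satisfy
every printed hypothesis, including $\rho>0$, polynomial decay of the regret and
bounded variance of $B$.

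\subsection{Discrete Action Spaces}\label{sec:discrete}

\paragraph{Example 1: a randomized target.}
Take one state, actions $\{0,1\}$ and $r=a$. Let both policies choose $1$ with
probability $3/4$, draw $a'$ from $\pi_1$, and use the perfect classifier
$\hat\rho=\rho=1$. Then $V=3/4$, but
\[
\hat V\to\Pr(a=1\mid a=a')=9/10.
\]

\paragraph{Example 2: rare large weights.}
Take a single action, so that $J=\rho=\kappa=1$. Let $s$ be uniform on $[0,1]$
and let $r=s$. Put $y=\sqrt n$, and set $\hat\rho=y$ for $s\le1/y$ and
$\hat\rho=1$ otherwise. Then $B=0$ for $s>1/y$. For $s\le1/y$, it equals
\[
\log\frac{(1+y)^2}{4y},\qquad \sqrt y+\frac1{\sqrt y}-2,\qquad
\frac12\Bigl(\frac{y-1}{y+1}\Bigr)^2
\]
for logistic, exponential and squared loss, respectively. Each is at most
$\sqrt y$, so the regret is at most $n^{-1/4}$ and $\E[B^2]\le1$. The number $N$
of sampled states in $[0,1/y]$ satisfies $yN/n\to1$ in probability. Thus the
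denominator of $\hat V$, which is $1+(y-1)N/n$, tends to $2$. The numerator is
within $N/n$ of $\Pn[s]$. Hence $\hat V\to1/4$, whereas $V=1/2$.

The same model shows why A7 must mean more than independence from the rewards
given the states and actions. Setting $\hat\rho=2s$ at the sampled states and
$\hat\rho=1$ elsewhere gives zero regret and satisfies (a), yet $\hat V\to2/3$.

For a fixed sequence of classifiers, Examples 1 and 2 display the only two ways
in which consistency can fail.

\begin{proposition}\label{prop:converse}
Suppose that the actions are discrete, the classifiers $\hat p_n$ are nonrandom,
and A1, A2, A5 and A6 hold. Then $\hat V\to V$ in probability for all rewards
satisfying A3 and A4 if and only if $\kappa$ is almost surely constant and
condition (a) holds.
\end{proposition}
The proof is in the appendix.

\subsection{Continuous Action Spaces}

\paragraph{Example 3: a Gaussian target.}
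Take one state, let both policies be standard normal, and draw $a'$ from $\pi_1$.
Let $r=\exp(-a^2/2)$, $\hat\rho=\rho=1$ and $h=n^{-1/5}$. Then $V=\sqrt{1/2}$,
while Proposition~\ref{prop:main} gives
\[
\hat V\to\frac{\int\exp(-3a^2/2)\,da}{\int\exp(-a^2)\,da}=\sqrt{2/3}.
\]

So $J$ should be omitted when $a'$ is drawn from a smooth density. With $J$
retained, $\kappa$ is constant if, for instance, $a'=\tau(s)$ and
$\pi_1(a,s)=g(a-\tau(s))$ for a fixed density $g$ with $g(0)>0$. The limit is
then the value of the deterministic policy $\tau$. Taking $\pi_1$ itself to be
deterministic falls outside the assumptions, since no density ratio exists
\citep{kallus2020}.

The tacit parts of A8 matter already for deterministic $a'$ and compactly
supported $K$. Without a uniform $M$, the weights can be changed by a fixed
amount throughout the kernel window at a cost of $O(h)$ in regret. Without
continuity, $\mu$ can be changed on the null set $\{a=a'\}$, which changes $V$
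but not the law of the data. If $nh\to0$, then with probability tending to one no
observation receives any weight.

\section{Conclusion}

The consistency of \bope follows from the convergence of class probabilities and
a law of large numbers for the true weights. Strict properness gives the first,
and identity~\eqref{eq:odds} connects it to the second. Regret alone does not
rule out rare large weights, and the rejection term can shift the limit for a
randomized target. Clipping the weights and omitting the rejection term removes
both problems. The argument is qualitative; rates of convergence would need more
information about the loss.

\appendix
\section{Appendix}

\subsection{Proofs of technical results}

\subsubsection{Proof of Proposition~\ref{prop:prob}}

Let $t$ lie strictly between $x$ and $q$. By A5, the affine function
$z\mapsto L(z,q)-L(z,t)$ is negative at $z=q$ and positive at $z=t$, so it is
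positive at $z=x$. Thus $D(x,q)\ge D(x,t)$. (If $q=0$ and $\ell_1(0)=\infty$, the
left side is infinite.)

Fix $\eta\in(0,1/2)$, and let $\gamma$ be the minimum of $D(p,t)$ over those
$t=p\pm\eta$ that lie in $(0,1)$. Then $\gamma$ is a positive random variable
that does not depend on $n$, and $e>\eta$ implies $D(p,\hat p)\ge\gamma$. For
$\theta>0$, Markov's inequality with the classifier held fixed and
\eqref{eq:regret} give
\[
\Pr(e>\eta)\le\Pr(\gamma\le\theta)+\E\min\{1,\,2\,\reg(\hat p)/\theta\}.
\]
Let $n\to\infty$ and then $\theta\to0$. This shows that $e\to0$ in probability,
and $e\le1$. \qed

\subsubsection{Proof of Proposition~\ref{prop:reject}}

In the discrete case $J\le1$. In the continuous case, condition on $s$, $a'$ and
the classifier. Each $g\in\{\pi_0,\rho,\hat\rho\}$ is nonnegative and satisfies
\[
|g(a+t)-g(a)-tg'(a)|\le Mt^2/2.
\]
Taking $t=\pm1$ gives $|g'|\le g+M/2$. Integrating over $|t|\le1$ with $g=\pi_0$
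gives
\begin{equation}\label{eq:density}
\pi_0\le C_0:=1/2+M/6.
\end{equation}
So $\pi_0$ is bounded and Lipschitz in $a$. So are $p$ and $\hat p$, because
$(g/(1+g))'=g'/(1+g)^2$. Hence $\varphi=e\pi_0$ is $\Lambda$-Lipschitz, with
$\Lambda>0$ depending only on $M$.

For any $b$, the region under $\varphi$ contains a triangle of height
$\varphi(b)$ and base $2\varphi(b)/\Lambda$. Therefore
$\varphi(b)^2\le\Lambda\int\varphi$. Since $J\ge0$ and $\int J\,da=1$,
\[
\int Je\,\pi_0\,da\le\sup\varphi\le\Bigl(\Lambda\int e\,\pi_0\,da\Bigr)^{1/2}.
\]
Take expectations and apply Jensen's inequality. \qed

\subsubsection{Proof of Proposition~\ref{prop:oracle}}

The second limit is the first with $r\equiv1$. Put $Z=J\rho r$, and recall that
$\rho\pi_0=\pi_1$. In the discrete case $Z$ is bounded and
$\E[Z\mid s,a']=\kappa\mu(a',s)$, so the law of large numbers applies. In the
continuous case \eqref{eq:density}, which uses only A8, shows that
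$\pi_1\mu\le\alpha_1\alpha_2C_0$. By continuity and dominated convergence,
\[
\E[Z]=\E\int K(u)\,(\pi_1\mu)(a'-hu,s)\,du\longrightarrow\E[\kappa\mu(a',s)].
\]
Also $\E[Z^2]/n\le\alpha_1^2\alpha_2^2C_0R(K)/(nh)\to0$, so Chebyshev's
inequality finishes the proof. \qed

\subsection{Proof of the converse (Proposition~\ref{prop:converse})}

Sufficiency is Proposition~\ref{prop:main}. For necessity we use the
Vitali--Hahn--Saks theorem \citep[Theorem~III.7.2]{dunford1958}: if finite
measures $Q_n$ are absolutely continuous with respect to a probability measure
$P$, and $Q_n(F)$ has a finite limit for every measurable $F$, then
$\sup_nQ_n(F)\to0$ as $P(F)\to0$.

Let $P$ be the law of $(a,s)$, and let $\hat V_n(F)$ be the estimate for the
reward $\ind_F(a,s)$. By consistency and bounded convergence, the measures
$Q_n(F)=\E[\hat V_n(F)]$ satisfy the hypotheses of that theorem. On
$F_n=\{\hat\rho>\alpha_1+1\}$, the error $e$ exceeds a positive constant that
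depends only on $\alpha_1$. Proposition~\ref{prop:prob} therefore gives
$P(F_n)\to0$. Hence $Q_n(F_n)\to0$, and $\hat V_n(F_n)\to0$ in probability.

The same lower bound on $F_n$, with \eqref{eq:odds} off $F_n$, gives
$|\hat\rho\,\ind_{F_n^c}-\rho|\le Ce$ for a constant $C$. By
Propositions~\ref{prop:prob}--\ref{prop:oracle},
\[
\Pn[J\hat\rho]\,\bigl(1-\hat V_n(F_n)\bigr)=\Pn[J\hat\rho\,\ind_{F_n^c}]\to m
\]
in probability, which proves (a). Now apply Proposition~\ref{prop:main} to the
bounded reward $r=\pi_1(a,s)$. The limit is $\E[\kappa^2]/m$ and the value is
$m$. Consistency forces $\E[\kappa^2]=m^2$, so $\kappa$ is almost surely
constant. \qed

\end{document}
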